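# On Steering to Exact Fairness Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma et al. call a distribution *ideal* if every cost-sensitive Bayes classifier on it is exactly fair. They reach Gaussian ideal distributions with one affine map per class and group. Such maps cannot be applied to a test point, whose class is unknown. We ask which homoskedastic Gaussian ideal distributions can be reached by a map that sees only the features and the group, and whether affine maps are enough.

For arbitrary data, a target with affinely independent class means is reachable if and only if the log-odds of every class have an upper tail at least as heavy as a Gaussian's. For Gaussian data with generic class means, affine steering is enough if and only if there are at most three classes or one mean lies in the convex hull of the others. This holds at every signal-to-noise ratio. We also find sharp rates for nonlinear steering, whose advantage over affine steering can be exponential in the signal-to-noise ratio.

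## 1 Introduction

Fair pre-processing tries to repair data once, so that models trained later need no fairness constraints. Sharma et al. [1] give this goal a strong form: on an *ideal* distribution, the Bayes classifier of every cost matrix is exactly fair. They derive conditions under which Gaussian classes are ideal and find the nearest Gaussian distribution that meets them. They then move the data there by the reweighing of Kamiran and Calders [2] and an affine map for each pair of class and group [1, Appendix D.1].

Both steps read the label. A deployed pipeline must steer a point before it knows the label. This raises the question we study: *can the steering be done without the label, and if so, can it still be affine?*

Existing methods do not answer this question. LEACE [3] and MiMiC [4] are affine and match moments across groups, and Simai et al. [5] give a nonlinear method for erasing and steering a concept. Ideality instead constrains all the class-conditional laws at once. Zhao et al. [6] align these laws by adversarial training. The post-processing of Hardt et al. [7] aligns them exactly, but it outputs a decision, not a Gaussian representation.

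Our question belongs to Blackwell's comparison of experiments [8], where the known Gaussian theorems suggest that affine maps are enough. Hansen and Torgersen [9] prove this when the mean ranges over a linear space. Kolchinsky [10] likewise reduces the Blackwell order to a matrix inequality, for a continuous target variable with Gaussian residuals. We show that this conclusion fails for every set of four or more affinely independent class means.

For finitely many classes, Mu et al. [11], Farooq et al. [12] and Haapasalo [13] compare experiments through Rényi divergences. Their sufficient conditions use many independent copies of the observation, or a catalyst. We have one observation, which may be very noisy. Single-observation reductions to Gaussians use rejection kernels [14] and signed kernels [15], and allow a small error in total variation. Exact simultaneous transport is used by Zhang et al. [16] to construct p-values and e-values. We start from unbiased estimators of the target density, as in [15], and show when they can be corrected to an exact steering map.

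### 1.1 Our Results

Let $K$ be the number of classes.

- For arbitrary data, we show that label-blind steering to Gaussians is equivalent to label-blind reweighing with controlled weights. The two quantities that measure them agree up to a factor $O(\sqrt{\log K})$, which cannot be removed (Theorem 3.3).
- We give a necessary and sufficient tail condition for reaching a nondegenerate Gaussian target (Theorem 3.5). Under it, both the reweighing and the steering can be done without labels (Corollary 3.6).
- For Gaussian data with generic means, we determine exactly when affine steering is enough (Theorem 4.1).
- We find the sharp order of the signal that survives steering when the input signal is weak (Theorem 4.3). For five class means in convex position in the plane, its exponent is $2$, $5/2$ or $3$, according as they lie on an ellipse, a parabola or a hyperbola (Proposition 5.1).
- When many orthogonal class means of length $t$ are merged into two clusters, the best steering beats the best affine steering by the asymptotically exact factor $\sqrt{e^{t^2}-1}/t$ (Theorem 5.2).

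## 2 Problem Setup and Preliminaries

Let $(X,A,Y)\sim D$. The features $X$ lie in a standard Borel space, the group $A$ takes finitely many values, and $Y\in\{1,\dots,K\}$ with $K\ge2$. Every pair of class and group has positive probability. Except in Corollary 3.6, we assume equal base rates across groups, as in [1, Theorem 4.1].

Let $\eta(x,a)$ be the vector of class posteriors. The Bayes classifier of a cost matrix minimizes expected cost under $\eta$, with ties broken in a fixed order. Following [1], $D$ is *ideal* if each such classifier $h$ satisfies equal opportunity: for every $y$, $\Pr(h(X,A)=y\mid Y=y,A=a)$ does not depend on $a$. In particular, $D$ is ideal if all groups have the same class-conditional laws.

An *experiment* is a tuple $P=(P_1,\dots,P_K)$ of distributions, with densities $p_y$. We write $P^a$ for the class-conditional laws of group $a$. For means $\mu=(\mu_1,\dots,\mu_K)$ in a Euclidean space, we write
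$$G(\mu)=\big(\mathcal N(\mu_1,I),\dots,\mathcal N(\mu_K,I)\big).$$
Gaussian classes that share a covariance take this form after whitening. The means are in *convex position* if none lies in the convex hull of the others. Affinely independent means are in convex position.

**Definition 2.1.** A *label-blind steering* of a group is a Markov kernel applied to its features. We write $P\to Q$ if one kernel maps $P_y$ to $Q_y$ for every $y$. The steering is *affine* if it has the form $x\mapsto Tx+N$, where $T$ is linear and $N$ is an independent Gaussian vector, possibly constant.

Consider the following inequality, for a vector $v\in\mathbb R^K$ whose entries sum to zero:
$$\Big|\sum_y v_y\nu_y\Big|\le\Big|\sum_y v_y\mu_y\Big|.\tag{1}$$

**Lemma 2.2.** *An affine steering maps $G(\mu)$ to $G(\nu)$ if and only if (1) holds for all such $v$. If any steering does so, then (1) holds for all such $v$ with at most one positive entry.*

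The second statement is the Gaussian case of the monotonicity of multivariate Rényi divergences [11, 12]. The next proposition is Blackwell's sufficiency argument [8] in our setting.

**Proposition 2.3.** *Suppose there are two groups. A label-blind steering of group $0$ alone can make $D$ ideal if and only if $P^0\to P^1$. If $P^0=G(\mu)$ and $P^1=G(\nu)$, an affine one can do so if and only if (1) holds for all $v$.*

So when one Gaussian group is left unchanged, a Gaussian target is forced on us. By Lemma 2.2, no label-blind steering can increase the distance between two class means. Proofs for this section are in Appendix A.

## 3 Reaching Gaussian Ideal Distributions Without Labels

This section makes no parametric assumption on the data.

**Definition 3.1.** The *steering radius* $\operatorname{rad}(P)$ is the supremum of those $\varepsilon\in[0,1]$ such that $P\to G(\nu)$ for every $\nu$, in any dimension, with $\max_y|\nu_y|\le\varepsilon$.

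If every group has radius greater than $\varepsilon$, all groups can be steered to a common $G(\nu)$ with any prescribed means of norm at most $\varepsilon$. The result is ideal.

### 3.1 Steering and Reweighing

Reweighing [2] multiplies the mass of each class by a prescribed factor. We ask for a weight that does this while depending only on the features.

**Definition 3.2.** Let $H\ge2$ and $0<\beta\le1$. An experiment $P$ is *$(H,\beta)$-reweighable* if, for every $L>0$ and $\sigma\in\{\pm1\}^K$, there is a measurable $g$ with
$$0\le g\le He^{L^2/\beta^2}\qquad\text{and}\qquad\int g\,dP_y=e^{L\sigma_y}\quad\text{for all }y.$$

**Theorem 3.3.** *Let $P$ be any experiment.*

1. *If $P$ is $(H,\beta)$-reweighable, then $\operatorname{rad}(P)\ge\beta/(130H\sqrt{\log 2K})$.*
2. *If $0<\varepsilon<\operatorname{rad}(P)$, then $P$ is $(2,c\varepsilon)$-reweighable, for an absolute constant $c>0$.*

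**Remark 3.4.** The factor $\sqrt{\log K}$ is needed. Let $X$ reveal $Y$ with probability $1/2$ and be blank otherwise. Giving weight $0$ to the blank and $2e^{L\sigma_y}$ to the symbol $y$ shows that this experiment is $(3,1)$-reweighable. Any steered densities $q_y$ satisfy $\int\min_yq_y\ge1/2$. For $\nu_y=\varepsilon e_y$, Gaussian concentration gives $\int\min_yq_y\le\exp(-\varepsilon\,\mathbb E\max_yZ_y)$, where the $Z_y$ are independent standard normals. Hence the radius is $O(1/\sqrt{\log K})$.

### 3.2 A Tail Condition

Let $S_{y,r}=\{p_y>e^r\sum_{j\ne y}p_j\}$ be the set where the evidence for class $y$ exceeds $r$.

**Theorem 3.5.** *For any experiment $P$, the following are equivalent.*

- *(a) $\operatorname{rad}(P)>0$.*
- *(b) $P\to G(\nu)$ for some $\nu$ in convex position.*
- *(c) There is $C<\infty$ with $P_y(S_{y,r})\ge e^{-Cr^2}$ for all $y$ and all $r\ge1$.*

*For $P=G(\mu)$, these hold if and only if $\mu$ is in convex position.*

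**Corollary 3.6.** *Let $D$ have arbitrary base rates, and suppose every group satisfies (c). For every sufficiently small $\nu$, label-blind steering and subsampling can produce an ideal distribution in which every group has class-conditional laws $G(\nu)$.*

Proofs for this section are in Appendix B.

## 4 When Is Affine Steering Enough?

We now take the data in the steered group to be Gaussian.

### 4.1 A Dichotomy

**Theorem 4.1.**

1. *Suppose $K\le3$, or some $\mu_y$ lies in the relative interior of the convex hull of all the means. Whenever $G(\mu)\to G(\nu)$, an affine steering achieves it.*
2. *Suppose $K\ge4$ and $\mu$ is in convex position. There is $\nu$ such that $G(\mu)\to G(\nu)$ but no affine steering achieves it. The pairwise distances of $\nu$ can be taken arbitrarily close to those of $\mu$.*

Neither hypothesis depends on the scale of the means. In every remaining configuration, some mean lies both in the hull of the others and on the relative boundary of the whole hull. Such configurations have Lebesgue measure zero.

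With at least four classes and more dimensions than classes, as is usual for language model representations, generic means fall under part 2. By Proposition 2.3, every such group belongs to a two-group distribution that a nonlinear steering of that group makes ideal, and no affine steering of it does.

For affinely independent means, the proof amplifies one linear feature while keeping it exactly Gaussian. We can say which features allow this.

**Corollary 4.2.** *Let $\mu$ be in convex position, let $e$ be a unit vector, and put $\theta_y=\langle e,\mu_y\rangle$. Then $G(\mu)\to G(\lambda\theta)$ for some $\lambda>1$ if and only if the projections of the means onto $e^\perp$ are in convex position.*

For example, take the four points of $\{\pm1\}^3$ with coordinate product $1$. The first two coordinates carry nonlinear information about the third, as in the decoding of a parity check [17]. The corollary turns this information into an exactly Gaussian signal, and it needs no symmetry.

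### 4.2 How Much Signal Survives?

Let $\mu$ be in convex position. After translating and dropping coordinates that contain only noise, we may assume that it affinely spans $\mathbb R^d$. Let $m$ be the least integer such that every function on the means is the restriction of a polynomial of degree at most $m$. Define the space of forms
$$\mathcal F=\Big\{\xi\mapsto\sum_yb_y\langle\mu_y,\xi\rangle^m\ :\ \sum_yb_yF(\mu_y)=0\text{ for all polynomials }F\text{ of degree}<m\Big\}.$$
This is the top-degree part of the least interpolation space of de Boor and Ron [18].

**Theorem 4.3.** *There is a rational number $\kappa\in[m,m+1]$ such that*
$$\operatorname{rad}(G(t\mu))\asymp t^\kappa\qquad\text{as }t\to0,$$
*with constants depending on $\mu$. Moreover:*

1. *If every nonzero form in $\mathcal F$ changes sign, then $\kappa=m$. This holds when $m$ is odd and when the means lie on an ellipsoid.*
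2. *If some form in $\mathcal F$ is positive on $\mathbb R^d\setminus\{0\}$, then $\kappa=m+1$.*

Equation (5) in Appendix C determines $\kappa$ in all cases. For comparison, affine steering preserves affine dependencies, so its radius is zero whenever $m\ge2$. Proofs for this section are in Appendix C.

## 5 Case Study on Planar and Orthogonal Class Means

Five points in convex position in the plane lie on a unique conic, which is nondegenerate. Its type decides the rate.

**Proposition 5.1.** *For five means in convex position in $\mathbb R^2$, we have $\kappa=2$ if their conic is an ellipse, $\kappa=5/2$ if it is a parabola, and $\kappa=3$ if it is a hyperbola.*

Thus both ends of the interval in Theorem 4.3 occur, and so do fractional exponents.

The gap in Theorem 4.1 can be large even for perfectly conditioned means. Let $K$ be even and $\mu_y=te_y\in\mathbb R^K$. Let the target have $\nu_y=\varepsilon$ for half of the classes and $\nu_y=-\varepsilon$ for the rest. By (1), affine steering reaches it if and only if $\sqrt K\varepsilon\le t$. Let $\varepsilon_K$ be the supremum of the $\varepsilon$ reachable by any label-blind steering.

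**Theorem 5.2.** *For every fixed $t>0$, we have $\sqrt K\,\varepsilon_K\to\sqrt{e^{t^2}-1}$ as $K\to\infty$.*

Proofs for this section are in Appendix D.

## 6 Discussion and Future Work

With labels, any Gaussian target can be reached from Gaussian data by affine maps. Without labels, what can be reached depends on the convex geometry of the class means, and affine maps are generically not enough in high dimension. This cannot be seen with two or three homoskedastic classes.

Our results are at the population level: the steering maps use the true class-conditional laws, and we make no claim about learning them efficiently. Label-blind steering cannot lower a Bayes risk, and the steering radius may be small. We have not treated targets with class-dependent covariances, or the boundary configurations left out of Theorem 4.1. A finite-sample version of Theorem 3.3 would be especially useful, since its hypothesis concerns rare, highly informative examples.

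## A Proofs for Section 2

We write $\gamma$ for the standard Gaussian measure, $\phi$ for its density, $\Phi$ for the univariate distribution function, and $\bar\Phi=1-\Phi$. We use the data processing inequality, which is Jensen's inequality: if $P\to Q$ and $\Psi$ is convex and positively homogeneous of degree one, then
$$\int\Psi(q_1,\dots,q_K)\le\int\Psi(p_1,\dots,p_K).\tag{2}$$

**Proof of Lemma 2.2.** An affine steering has output covariance $TT^\top+\operatorname{Cov}N$. It can therefore produce $G(\nu)$ exactly when $\nu_y=T\mu_y+b$ for some $b$ and some $T$ with $\|T\|\le1$. This is equivalent to (1) for all $v$.

Now let $v_y$ be the only positive entry of $v$, and put $\alpha=e_y+sv$ with $s>0$. The function $\Psi(p)=\prod_jp_j^{\alpha_j}$ equals $p_y^{1+k}/M^k$, where $k=sv_y$ and $M$ is a weighted geometric mean of the other coordinates. It is convex, because $M$ is concave and $x^{1+k}/M^k$ is jointly convex and decreasing in $M$. For $G(\mu)$,
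$$\log\int\Psi(p)=\frac12\Big|\sum_j\alpha_j\mu_j\Big|^2-\frac12\sum_j\alpha_j|\mu_j|^2=\frac{s^2}2\Big|\sum_jv_j\mu_j\Big|^2+O(s).$$
Apply (2) and let $s\to\infty$. ∎

**Proof of Proposition 2.3.** Both "if" directions are immediate. For the converses, we first show that the groups of an ideal distribution can be mapped to one another.

Fix $y$, $c\in\mathbb R^K$ and $s\in\mathbb R$. Let predicting $y$ cost $0$, and let every other prediction cost $c_j-s$ when the true class is $j$. The Bayes classifier predicts $y$ if $\langle c,\eta\rangle>s$, and does not if $\langle c,\eta\rangle<s$. Ties have probability zero for all but countably many $s$. By equal opportunity and the Cramér–Wold theorem, the law of $\eta$ given $Y=y,A=a$ does not depend on $a$.

Within each group, $X$ is independent of $Y$ given $\eta$. So we can map group $a$ to group $a'$ by computing $\eta$ and sampling features from group $a'$ conditionally on that value. Composing this kernel with the steering gives $P^0\to P^1$.

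If the steering is affine, its output after whitening on its support is $G(\tilde\mu)$, where $\tilde\mu$ is the image of $\mu$ under an affine contraction. We have just shown that $G(\tilde\mu)$ and $G(\nu)$ can be mapped to each other. By Lemma 2.2 with $v=e_i-e_j$, they have the same pairwise distances, so they are congruent. This gives (1) for all $v$. ∎

## B Proofs for Section 3

The following lemma turns an unbiased estimator of the target density into a Markov kernel.

**Lemma B.1.** *Let $k_0(x,z)$ be measurable, with $\int k_0(x,z)\,P_y(dx)=q_y(z)$ for all $y$ and $z$. Suppose $0\le k_-(z)\le k_0(x,z)\le k_+(z)$ and $\int(k_+-k_-)\,dz\le1/2$. Then $P\to Q$.*

**Proof.** Put $S(x)=\int k_0(x,z)\,dz$ and $s_-=\int k_-$. Then $\int S\,dP_y=1$ for every $y$, and $s_-\le S\le s_-+1/2$. Hence $1/2\le s_-\le1$ and $S-1\le1/2\le s_-$. Define
$$k(x,z)=k_0(x,z)-(S(x)-1)\,k_-(z)/s_-.$$
This is nonnegative and integrates to $1$ in $z$. The subtracted term has mean zero under every $P_y$, so $k$ maps $P_y$ to $Q_y$. ∎

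**Proof of Theorem 3.3.** Say that $g$ *estimates* $f\in\mathbb R^K$ if $\int g\,dP_y=f_y$ for all $y$.

*Part 1.* Fix $L>0$ and put $w=L/\beta$. We construct estimators $g_{L,f}$ of all $f\in[e^{-L},e^L]^K$ that are multi-affine in $f$. Their values will lie in a single interval of $[0,\infty)$ of length at most $11Hwe^{w^2}$.

If $w\ge1/4$, interpolate multi-affinely between the weights that Definition 3.2 gives at the corners of the box. The values lie in $[0,He^{w^2}]$.

If $w<1/4$, put $f'=\mathbf 1+(f-\mathbf 1)/(4w)$. Since $|f_y-1|\le2L$, we have $|f'_y-1|\le\beta/2$, so $f'\in[e^{-\beta},e^\beta]^K$. Take $g_{L,f}=1-4w+4w\,g_{\beta,f'}$. Its values lie in an interval of length $4eHw$.

Now put $\delta=1/(130H\sqrt{\log2K})$ and $\varepsilon=\delta\beta$, and let $|\nu_y|\le\varepsilon$ for all $y$. Define
$$\ell_y(z)=e^{\langle\nu_y,z\rangle-|\nu_y|^2/2},\qquad W(z)=1+\max_y|\langle\nu_y,z\rangle|/\varepsilon.$$
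Then $|\log\ell_y|\le\varepsilon W$. Let $L(z)$ be the least integer power of $2$ that is at least $\varepsilon W(z)$. The function $k_0(x,z)=\phi(z)\,g_{L(z),\ell(z)}(x)$ is jointly measurable, and its mean under $P_y$ is $\phi(z-\nu_y)$.

Under $\gamma$, bounding the maximum by a sum gives $\mathbb Ee^{W^2/8}\le e^{1/4}\sqrt2K\le2K$. Since $L(z)/\beta\le2\delta W(z)$, the Cauchy–Schwarz and Jensen inequalities give
$$\int(k_+-k_-)\le22H\delta\,\mathbb E\big[We^{4\delta^2W^2}\big]\le22H\delta\sqrt{8\log2K}\,(2K)^{32\delta^2}\le\frac12.$$
Lemma B.1 now gives $P\to G(\nu)$.

*Part 2.* Fix $L$ and $\sigma$, and put $w=L/\varepsilon$. We have $P\to G(\varepsilon\sigma)$, and averaging a weight over the kernel preserves its bounds. So it suffices to find a weight on $\mathbb R$ with mean $e^{\pm L}$ under $\mathcal N(\pm\varepsilon,1)$.

If $w\le1/2$, take
$$g(z)=\cosh L+\frac{\sinh L}{2\Phi(\varepsilon)-1}\operatorname{sign}(z).$$
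Since $\tanh L\le\varepsilon/2\le2\Phi(\varepsilon)-1$, we have $0\le g\le2\cosh L\le2e^{w^2}$.

If $w>1/2$, the function $\mathbb 1_{z>w}/\bar\Phi(w-\varepsilon)$ has mean $1$ under $\mathcal N(\varepsilon,1)$ and mean at most $e^{-2L}$ under $\mathcal N(-\varepsilon,1)$. Mix it with the constant $1$ so that the second mean equals $e^{-2L}$, and multiply by $e^L$. The result is at most $e^w/\bar\Phi(w)\le e^{Cw^2}$, for an absolute constant $C$. ∎

**Proof of Theorem 3.5.**

*Gaussian data and (c).* Let $\mu$ be in convex position, with diameter $\Delta$. There are $\delta>0$ and unit vectors $\xi_y$ with $\langle\xi_y,\mu_y-\mu_j\rangle\ge\delta$ for $j\ne y$. Consider $P=G(t\mu)$ with $0<t\le1$. On the unit ball around $t\mu_y+s\xi_y$, we have $\log(p_y/p_j)\ge t(s\delta-\Delta)$. This ball lies in $S_{y,r}$ when $s=(r+\log K)/(t\delta)+\Delta/\delta$. Hence
$$P_y(S_{y,r})\ge e^{-Cr^2/t^2}\qquad(r\ge1),\tag{3}$$
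with $C$ depending only on $\mu$. Taking $t=1$ gives (c).

Conversely, suppose $\mu_y=\sum_{j\ne y}w_j\mu_j$ is a convex combination. Then $p_y$ is a constant multiple of $\prod_jp_j^{w_j}\le\sum_{j\ne y}p_j$. So $S_{y,r}$ is empty for large $r$, and (c) fails.

*(c) implies (a).* We invert a nearly diagonal confusion matrix, as in [12, Lemma 12]. Fix $f\in[e^{-L},e^L]^K$ and put $r=2L+\log2K$. Let $B$ have zero diagonal and entries $B_{jy}=P_j(S_{y,r})/P_y(S_{y,r})\le e^{-r}$. The map $c\mapsto f-Bc$ is a contraction of $[0,e^L]^K$ into itself, since $0\le(Bc)_j\le e^{-L}/2$. For its fixed point $c$, the function
$$g=\sum_yc_y\,\mathbb 1_{S_{y,r}}/P_y(S_{y,r})$$
estimates $f$. The sets $S_{y,r}$ are disjoint, so
$$0\le g\le e^L\big/\min_yP_y(S_{y,\,2L+\log2K}).\tag{4}$$
By (c), $P$ is $(H,\beta)$-reweighable for some $H$ and $\beta$. Theorem 3.3 gives (a).

*(a) implies (b).* Take $\nu_y=\varepsilon e_y$ with $\varepsilon$ small.

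*(b) implies (c).* Apply (2) to $\Psi(p)=(p_y-e^r\sum_{j\ne y}p_j)_+$. Writing $S'_{y,r}$ for the sets of $Q=G(\nu)$, we get
$$P_y(S_{y,r})\ge\int\Psi(p)\ge\int\Psi(q)\ge(1-e^{-1})\,Q_y(S'_{y,r+1}).$$
Since $Q$ satisfies (c), so does $P$. ∎

**Proof of Corollary 3.6.** For small $\varepsilon>0$ and small $\nu$, steer each group to the Gaussian experiment with means $(\nu_y,\varepsilon e_y)$. The two blocks of the output are independent given $Y$ and $A$. The second block satisfies (c). By the construction of (4), it admits a bounded weight $g_a\ge0$ with class means $\Pr(Y=y)/\Pr(Y=y\mid A=a)$. Keep a point with probability proportional to $g_a$, then discard the second block. This equalizes the base rates and leaves the class-conditional laws of the first block unchanged. ∎

## C Proofs for Section 4

We use Gaussian splitting. Let $X\sim\mathcal N(\mu_y,I)$, let $Z$ be an independent standard Gaussian, and let $0<\delta<1$. Then $\sqrt\delta X+\sqrt{1-\delta}Z$ and $\sqrt{1-\delta}X-\sqrt\delta Z$ are independent observations from $G(\sqrt\delta\mu)$ and $G(\sqrt{1-\delta}\mu)$.

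**Proof of Corollary 4.2.** Write $\mu_y=\theta_ye+\bar\mu_y$ with $\bar\mu_y\perp e$. Suppose $\bar\mu$ is in convex position. Split the component of $X$ orthogonal to $e$. By Theorem 3.5, the part with means $\sqrt\delta\bar\mu_y$ can be steered to $X'\sim\mathcal N(\varepsilon\theta_y,1)$ for all small $\varepsilon>0$. Given the class, $X'$ is independent of $\langle e,X\rangle$, so
$$\frac{\langle e,X\rangle+\varepsilon X'}{\sqrt{1+\varepsilon^2}}\sim\mathcal N\big(\sqrt{1+\varepsilon^2}\,\theta_y,\,1\big).$$
This proves sufficiency. If we also keep the other part of the split, we reach the target with means $\sqrt{1+\varepsilon^2}\,\theta_ye+\sqrt{1-\delta}\,\bar\mu_y$.

Now suppose $\bar\mu$ is not in convex position. Some $v$ with zero sum and exactly one positive entry has $\sum_yv_y\bar\mu_y=0$. The vector $\sum_yv_y\mu_y$ is then parallel to $e$, and it is nonzero because $\mu$ is in convex position. Lemma 2.2 forces $\lambda\le1$. ∎

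**Proof of Theorem 4.1.**

*Part 1.* By Lemma 2.2, it suffices to extend (1) to all $v$ with zero sum. If $K\le3$, either $v$ or $-v$ has at most one positive entry.

If $\mu_y$ is in the relative interior, then $\mu_y=\sum_{j\ne y}w_j\mu_j$ for a convex combination with all $w_j>0$. Put $v^0=e_y-\sum_{j\ne y}w_je_j$. Then $\sum_jv^0_j\mu_j=0$, and (1) gives $\sum_jv^0_j\nu_j=0$. For any $v$ and large $s$, the vector $v+sv^0$ has exactly one positive entry. Inequality (1) for this vector is (1) for $v$.

*Part 2.* Suppose first that $\sum_yv_y\mu_y=0$ for some $v\ne0$ with zero sum. By splitting and Theorem 3.5, we can reach $\nu_y=(\sqrt{1-\delta}\mu_y,\varepsilon v_y)$ for small $\varepsilon>0$. This target violates (1) at $v$.

Otherwise the means are affinely independent. Put $v=(1,1,-1,-1,0,\dots,0)$, and let $e$ be the unit vector along $\sum_yv_y\mu_y$. The only affine dependencies of the projections $\bar\mu_y$ onto $e^\perp$ are the multiples of $v$. None has exactly one positive entry, so $\bar\mu$ is in convex position. The previous proof reaches $\nu_y=\sqrt{1+\varepsilon^2}\,\theta_ye+\sqrt{1-\delta}\,\bar\mu_y$, which violates (1) at $v$.

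In both cases $\delta$ and $\varepsilon$ can be arbitrarily small. ∎

**Proof of Theorem 4.3.** Constants $c,C>0$ depend only on $\mu$, and $t$ is small. For $b\in\mathbb R^K$, put
$$U_b(\xi)=\sum_yb_ye^{\langle\mu_y,\xi\rangle}=\sum_{k\ge0}h^b_k(\xi),\qquad h_k^b(\xi)=\frac1{k!}\sum_yb_y\langle\mu_y,\xi\rangle^k.$$
Let $\|h\|$ be the maximum of $|h|$ on the unit sphere, and let $n_t(b)=\sum_{k\le m}t^k\|h_k^b\|$. The form $h_k^b$ vanishes exactly when $b$ annihilates all homogeneous polynomials of degree $k$. So $b\mapsto(h_0^b,\dots,h_m^b)$ is injective, and $n_t(b)\ge ct^m|b|_1$. We will show that the radius has the same order as
$$\omega(t)=\inf\Big\{\frac{t\,n_t(b)}r\ :\ |b|_1=1,\ \ t\le r\le1,\ \ U_b(\xi)\ge0\text{ for }|\xi|\le r\Big\}.\tag{5}$$

*Step 1: basic estimates.* Clearly $\omega\ge ct^{m+1}$. By minimality of $m$, some $b^0\ne0$ has $h_k^{b^0}=0$ for all $k<m$. For large $C$, the vector $b^0+Ct^me_1$, once normalized, is feasible with $r=t$. Hence
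$$ct^{m+1}\le\omega(t)\le Ct^m\le Ct.\tag{6}$$

Given $b$, put $a_y=b_ye^{t^2|\mu_y|^2/2}$ and $u(x)=U_b(tx)$. The densities of $G(t\mu)$ satisfy $\sum_ya_yp_y=u\phi$, and $|b|_1\le|a|_1\le2|b|_1$. The Taylor remainder $\sum_{k>m}t^kh_k^b(x)$ and its gradient are bounded by $Ct^{m+1}|b|_1e^{C|x|}\le Ct\,n_t(b)e^{C|x|}$. All norms on polynomials of degree at most $m$ are equivalent, so
$$\|u\|_{L^1(\gamma)}\asymp n_t(b),\qquad|u(x)|+|\nabla u(x)|\le Cn_t(b)e^{C|x|}.\tag{7}$$

*Step 2: the radius is at most $C\omega$.* Choose a feasible pair $(b,r)$ with $n/R\le2\omega$, where $n=n_t(b)$ and $R=r/t\ge1$. Fix a small constant $c_1$. If $n\ge c_1$, then $\omega\ge c_1t/2$. The claim follows, because Lemma 2.2 bounds the radius by $t|\mu_1-\mu_2|/2$.

Suppose $n<c_1$. Let $\alpha_+$ and $\alpha_-$ be the total positive and negative masses of $a$. Then $\alpha_++\alpha_-\ge1$ and $|\alpha_+-\alpha_-|=|\int u\,d\gamma|\le Cn$. So $\alpha_-\ge1/4$ and $\alpha_+\le e^{Cn}\alpha_-$. For the target $\nu_y=\varepsilon\operatorname{sign}(a_y)$ with $0<\varepsilon\le1$,
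$$\sum_ya_yq_y(z)=-\alpha_-\,\phi(z+\varepsilon)\Big(1-\frac{\alpha_+}{\alpha_-}e^{2\varepsilon z}\Big).$$
The bracket is at least $1-e^{-2\varepsilon}$ when $z\le-Cn/\varepsilon-1$. On the other hand, $u\ge0$ for $|x|\le R$. If this target is reachable, then (2) for the negative part, together with (7), gives
$$c\,\varepsilon\,\bar\Phi(Cn/\varepsilon+1)\le\int u_-\,d\gamma\le Cne^{-R^2/4}.$$
Take $\varepsilon=\Lambda n/R$ for a large constant $\Lambda$. This is at most $2\Lambda\omega\le1$ for small $t$. Using $\bar\Phi(x)\ge ce^{-x^2}$, the display implies $c\Lambda\le CRe^{-R^2/8}$. That is false for every $R\ge1$ once $\Lambda$ is large enough. So the radius is at most $2\Lambda\omega$.

*Step 3: the radius is at least $c\omega$.* By Theorem 3.3, it suffices to estimate each $f\in\{e^{\pm L}\}^K$ by a weight between $0$ and $Ce^{CL^2/\omega^2}$. Let $c_2$ be a small constant, fixed below.

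If $L\ge c_2\omega/t$, then (3) and (4) give a weight bounded by $e^{C(1+L^2)/t^2}$. By (6), this is at most $e^{C'L^2/\omega^2}$.

Let $L<c_2\omega/t$. By (6), $L\le Cc_2$ is small. The vectors estimated by weights $0\le g\le J$ form a compact convex set, with support function $a\mapsto J\int u_+\,d\gamma$. So we must prove
$$\langle a,f\rangle\le Ce^{CL^2/\omega^2}\int u_+\,d\gamma\qquad\text{for all }a.$$
We may assume $n_t(b)=1$ and $\langle a,f\rangle>0$. Then $|a|_1\le Ct^{-m}\le C/\omega$, and
$$0<\langle a,f\rangle\le\int u\,d\gamma+2L|a|_1\le C(1+L/\omega).\tag{8}$$
It remains to show that $\int u_+\,d\gamma\ge ce^{-CL^2/\omega^2}$. This follows from (7) if $\int u_+\,d\gamma\ge\frac14\|u\|_{L^1(\gamma)}$.

Otherwise $\int u\,d\gamma\le-c$, and (8) gives $|b|_1\ge c/L$. Put $b'=e_1-b$. As $L$ is small, $|b'|_1\ge c/(2L)$, while $n_t(b')\le C$. Let $R=1+C_1L/\omega$, where $C_1$ is a large constant independent of $c_2$. Choose $c_2$ small enough that $tR\le t+C_1c_2\le1$. If $U_{b'}$ were nonnegative for $|\xi|\le tR$, then (5) would give
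$$\omega\le\frac{n_t(b')}{R\,|b'|_1}\le\frac{CL}R<\omega.$$
Hence some $x_0$ with $|x_0|\le R$ has $u(x_0)>e^{t\langle\mu_1,x_0\rangle}\ge c$. By (7), $u\ge c/2$ on a ball of radius $c'e^{-CR}$ around $x_0$. Therefore $\int u_+\,d\gamma\ge ce^{-CR^2}$, as required.

*Step 4: the exponent.* Formula (5) involves only semialgebraic functions and exponentials restricted to a compact set. So $\omega$ is globally subanalytic. A positive globally subanalytic function of $t>0$ is asymptotic to $ct^\kappa$ as $t\to0$, for some rational $\kappa$ [19]. By (6), $\kappa\in[m,m+1]$.

If a form in $\mathcal F$ is positive away from the origin, the corresponding $U_b$ is nonnegative on a fixed ball and has $n_t(b)\le Ct^m$. So $\omega\le Ct^{m+1}$, which proves part 2.

Now suppose every nonzero form in $\mathcal F$ changes sign. By compactness there is $c_0>0$ such that, for all $|b|_1=1$,
$$\sum_{k<m}\|h_k^b\|\ge c_0\qquad\text{or}\qquad\min_{|\xi|=1}h_m^b(\xi)\le-c_0.$$
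Let $(b,r)$ be feasible, and put $r'=\min(r,r_0)\ge t$ for a small constant $r_0$. In both cases $\sum_{k<m}(r')^k\|h_k^b\|\ge c(r')^m$. In the second case, this follows by expanding $U_b(r'\xi)\ge0$ at the minimizing $\xi$. Thus
$$n_t(b)\ge(t/r')^{m-1}\,c(r')^m\ge cr_0\,t^{m-1}r,$$
and $\omega\ge c't^m$.

Finally, nonzero forms of odd degree change sign. Suppose $m\ge2$ and the means lie on an ellipsoid. Then there is $S\succ0$ such that $\mu_y^\top S\mu_y$ is an affine function of $\mu_y$. For $h\in\mathcal F$ with coefficients $b$,
$$\operatorname{tr}(S\nabla^2h)=m(m-1)\sum_yb_y\,(\mu_y^\top S\mu_y)\langle\mu_y,\xi\rangle^{m-2}=0.$$
So $h$ is harmonic after a linear change of variables. Since $h(0)=0$, it is zero or changes sign. ∎

## D Proofs for Section 5

**Proof of Proposition 5.1.** No three of the means are collinear, so a product of two linear functions can vanish at any four of them and not at the fifth. Hence $m=2$ and $\dim\mathcal F=2$. Let $S$ be the quadratic part of the conic. The last computation of Appendix C shows that the matrices of the forms in $\mathcal F$ are orthogonal to $S$. By dimension, they fill $S^\perp$. If $S$ is indefinite, $S^\perp$ contains a positive definite matrix. Theorem 4.3 therefore settles the hyperbola and the ellipse.

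For the parabola, note that $\kappa$ is unchanged by an invertible affine map of the means, by Lemma 2.2. So we may assume $\mu_y=(s_y,s_y^2)$ with distinct $s_y$. Write
$$e^{s\xi_1+s^2\xi_2}=\sum_ks^kE_k(\xi),\qquad U_b=\sum_k\tau_kE_k,\qquad\tau_k=\sum_yb_ys_y^k.$$
Each $E_k$ is a polynomial solution of the heat equation $\partial_2E=\partial_1^2E$, and $E_k(r\xi_1,r^2\xi_2)=r^kE_k(\xi)$. The map $b\mapsto(\tau_0,\dots,\tau_4)$ is invertible.

*Upper bound.* Choose $b$ with $\tau_0=\dots=\tau_3=0$ and $\tau_4=1$. Near the origin,
$$U_b=\frac{\xi_1^4}{24}+\frac{\xi_1^2\xi_2}2+\frac{\xi_2^2}2+o(\xi_1^4+\xi_2^2)\ge-\xi_1^4.$$
So $b+2t^2e_1$, once normalized, is feasible in (5) with $r=\sqrt t$, and it has $n_t\le Ct^2$. Thus $\omega\le Ct^{5/2}$.

*Lower bound.* We claim that every feasible $(b,r)$ has $\tau_0\ge cr^4$. By shrinking $r$, it suffices to prove this for small $r$. Put $\Sigma=\sum_{k\le4}|\tau_k|r^k\ge cr^4$. On the unit disc,
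$$0\le U_b(r\xi_1,r^2\xi_2)/\Sigma=\sum_{k\le4}(\tau_kr^k/\Sigma)\,E_k(\xi)+O(r).$$
Suppose $\tau_0/\Sigma\to0$ along a sequence with $r\to0$. A subsequence converges to a nonzero polynomial solution of the heat equation that is nonnegative on the disc and zero at its centre. By the strong minimum principle it vanishes on an open set, a contradiction.

This proves the claim, so $n_t(b)\ge c(t^2+r^4)$. Since $t(t^2+r^4)/r\ge t^{5/2}$ for all $r>0$, we get $\omega\ge ct^{5/2}$. ∎

**Proof of Theorem 5.2.** Put $n=K/2$ and $\rho^2=e^{t^2}-1$. Under $\gamma$, the variables $\zeta_y=e^{tx_y-t^2/2}$ are independent, with mean $1$ and variance $\rho^2$. Let $F_+$ and $F_-$ be their averages over the two halves of the classes. These are the densities, relative to $\gamma$, of the two corresponding mixtures.

The law of $(F_+,F_-)$ under $P_y$ depends only on which half contains $y$. So the target is reachable if and only if the two mixtures can be mapped to $\mathcal N(\pm\varepsilon,1)$. Blackwell's theorem for two hypotheses [8] says that this holds if and only if (2) holds for every $\Psi(p)=(p_+-e^sp_-)_+$. By symmetry it suffices to take $s\ge0$.

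Write $\varepsilon=\lambda/\sqrt K$ and $s=2w/\sqrt K$, and let $Z$ be standard normal. The condition is that $I_K(w)\ge J_K(w)$ for all $w\ge0$, where
$$I_K(w)=\frac{\sqrt K}2\,\mathbb E_\gamma(F_+-e^sF_-)_+,\qquad J_K(w)=\frac{\sqrt K}2\,\mathbb E\big(1-e^{s-2\varepsilon Z-2\varepsilon^2}\big)_+.$$
The central limit theorem and bounded second moments give $I_K(w)\to\mathbb E(\rho Z-w)_+$. Dominated convergence gives $J_K(w)\to\mathbb E(\lambda Z-w)_+$. The functions are monotone in $w$ with continuous limits, so both convergences are locally uniform. Taking $w=0$ rules out every $\lambda>\rho$ for large $K$. Every smaller $\varepsilon$ is reachable from a reachable one, so $\limsup\sqrt K\varepsilon_K\le\rho$.

Now fix $0<\lambda<\lambda_1<\rho$. The condition holds on any fixed interval $[0,w_0]$ for large $K$. For $w_0$ large and $w\ge w_0$,
$$J_K(w)\le\mathbb E(\lambda Z+\lambda\varepsilon-w)_+\le e^{-w^2/(2\lambda_1^2)}.$$
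Also $I_K(w)\ge\gamma(\mathcal E)$, where $\mathcal E=\{F_+-e^sF_-\ge2/\sqrt K\}$. It remains to show that $\gamma(\mathcal E)\ge e^{-w^2/(2\lambda_1^2)}$ for $w\ge w_0$.

*The range $w_0\le w\le\log^2K$.* Pair the classes of the two halves. Then $\mathcal E$ says that a sum of $n$ independent copies of $\zeta-e^s\zeta'$ is at least $\sqrt K$. For large $K$, this sum has mean at least $-(w+1)\sqrt K$ and standard deviation at least $\rho\sqrt K$. So $\mathcal E$ occurs if the standardized sum is at least $x=(w+2)/\rho$.

Fix a large $x_1$, and divide the terms into $k=\lceil x^2/x_1^2\rceil$ blocks of nearly equal size. If every standardized block sum is at least $x_1+1$, the standardized total is at least $x_1\sqrt k\ge x$ for large $K$. The block sizes tend to infinity and the standardized third moments are bounded, both uniformly in $w$. The Berry–Esseen theorem therefore gives
$$\gamma(\mathcal E)\ge\big(\bar\Phi(x_1+1)/2\big)^k.$$
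Since $-\log(\bar\Phi(x_1+1)/2)\sim x_1^2/2$ and $\lambda_1<\rho$, choosing $x_1$ and then $w_0$ large gives the required bound.

*The range $w\ge\log^2K$.* By Markov's inequality, $F_-\le2$ with probability at least $1/2$. Independently, a fixed term $\zeta_y$ of $F_+$ is at least $2Ke^s$ with probability at least $e^{-C(s^2+\log^2K)}$, where $C$ depends on $t$. Together these events imply $\mathcal E$. In this range $s^2+\log^2K=o(w^2)$ uniformly, so the required bound holds for large $K$. ∎
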